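# A sharp limit for temperature-dependent emissivities in optimal control with nonlocal radiation interface conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the analysis of Meyer and Yousept for state-constrained control of conductive-radiative heat transfer extends to emissivities that increase with the temperature. For a concave emissivity law, every nonnegative heat source has a unique state in every crucible if and only if the emissivity at most doubles above the lowest ambient temperature. The same condition characterizes the invertibility of the linearized equation, and the sufficiency of second-order conditions in an $L^2$-neighborhood of the control. For finitely many nondecreasing $C^2$ laws, concave or not, the criterion is that an explicit gain is at most $2$. The counterexamples are three-dimensional and smooth, with a single cavity. They use high temperatures and a conductivity of large contrast.

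*Mathematics Subject Classification.* 35J60, 35J65, 49K20.

*Key words and phrases.* Nonlocal radiation, temperature-dependent emissivity, nonuniqueness, state constraints, second-order sufficient conditions.

## 1 Introduction

When semiconductor crystals are grown by sublimation, a heated crucible $\Omega$ encloses a gas-filled chamber $\Omega_g$, and heat crosses this chamber largely by radiation. Meyer and Yousept [15] studied how to steer the temperature gradient in $\Omega_g$ by a heat source $u$ in the solid part $\Omega_s=\Omega\setminus\overline\Omega_g$. Their problem is

$$\text{(P)}\qquad \text{minimize}\quad J(u,y)=\frac12\int_{\Omega_g}|\nabla y-z|^2\,dx+\frac\beta2\int_{\Omega_s}u^2\,dx .$$

With $\Gamma_r=\partial\Omega_g$ and $\Gamma_0=\partial\Omega$, the temperature $y$ solves

$$\text{(SL)}\qquad\begin{cases}-\operatorname{div}(\kappa\nabla y)=u&\text{in }\Omega_s,\\ -\operatorname{div}(\kappa\nabla y)=0&\text{in }\Omega_g,\\ (\kappa\,\partial_{n_r}y)_g-(\kappa\,\partial_{n_r}y)_s=Q(y)&\text{on }\Gamma_r,\\ \kappa\,\partial_{n_0}y+Q(y)=0&\text{on }\Gamma_0.\end{cases}$$

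Both normals point out of $\Omega_s$. The net radiative flux is $Q(y)=\varepsilon\,(\sigma|y|^3y-H)$, where $\varepsilon$ is the emissivity and $H$ is the incident radiation. On $\Gamma_r$, the latter depends nonlocally on $y$ (see Section 1.2). The constraints are

$$u_a\le u\le u_b\ \text{ a.e. in }\Omega_s,\qquad y_a\le y\le y_b\ \text{ in }\overline\Omega_g,\qquad y\le y_{\max}\ \text{ in }\overline\Omega_s, \tag{1.1}$$

with $u_a\ge0$.

The optimality conditions in [15] rest on two properties of (SL). The first is uniqueness of the state, which comes from the comparison principle of Laitinen and Tiihonen [13]. The second is invertibility of the linearized equation. It is imposed as an eigenvalue condition in [15, Assumption 3.1], following [14]. Druet, Klein, Sprekels, Tröltzsch and Yousept [7] later proved unique solvability of the linearized equation, even for a temperature-dependent conductivity. The theory of the state equation has also been extended to sources of low integrability [6] and to frequency-dependent surfaces [1].

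In these works the emissivity is independent of the temperature, whereas in the underlying growth model [11] it is not. If $\varepsilon$ increases with $y$, a cold wall facing a hot one can absorb more heat as it warms up, and the comparison argument breaks down. This negative differential thermal resistance is known in physics. With phase-change materials, whose emissivity varies steeply, it produces bistability [12] and amplification [10]. We know of no earlier result that decides which increasing laws are compatible with uniqueness.

We answer this question for nondecreasing laws. Let $\theta>0$ be a lower bound for the ambient temperature. Let $\mathcal E$ be a finite set of nondecreasing $C^2$ laws $e:[\theta,\infty)\to(0,1]$, one for each wall material, and put $\ell=\max_{e\in\mathcal E}e'/e$. We define the *gain*

$$g(\mathcal E):=\sup_{n\ge1,\ \theta\le s_0<\dots<s_n}\ \prod_{j=1}^n\frac1{\big(1-\ell(s_j)(s_j-s_{j-1})\big)_+}\ \in[1,\infty]. \tag{1.2}$$

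For a single concave law it equals $e(\infty)/e(\theta)$ (Section 2). If $g(\mathcal E)\le2$, both properties hold in every crucible and for every $u\ge0$, without any smallness condition (Section 3). If $g(\mathcal E)>2$, both fail in a smooth three-dimensional crucible, and one control can have as many states as we please (Sections 4 and 5). In Section 6 we show that the second-order theorem of [15] has the same threshold, and we collect the equivalences in Theorem 6.3.

In particular, no steep variation is needed for nonuniqueness. With sufficiently many materials, it occurs for emissivities that are uniformly as close to a constant as we wish (Example 2.1). The threshold refers to the class of all crucibles, with no bound on the temperature or on the contrast of $\kappa$. A particular crucible may tolerate a larger gain.

### 1.1 General assumptions and notation

The numbers $\theta,\sigma>0$ and the finite nonempty set $\mathcal E$ of nondecreasing $C^2$ laws $e:[\theta,\infty)\to(0,1]$ are fixed. We extend each law to a $C^2$ function on $\mathbb R$ with values in $[e(\theta)/2,1]$. By Lemma 3.1, the choice of extension does not matter. We write $\Gamma=\Gamma_r\cup\Gamma_0$, omit trace operators, and use $c$ for generic positive constants.

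**Assumption 1.1**

- $(\mathcal A_1)$ $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain, and $\Omega_g$ is open with $\overline\Omega_g\subset\Omega$. Its boundary is Lipschitz and piecewise $C^{1,\alpha}$ if $N=2$, and of class $C^1$ if $N=3$.
- $(\mathcal A_2)$ $\kappa\in L^\infty(\Omega)$ and $\kappa_{\min}:=\operatorname{ess\,inf}\kappa>0$. If $N=3$, then $\kappa$ is uniformly continuous on $\Omega_s$ and on $\Omega_g$.
- $(\mathcal A_3)$ The emissivity at $x\in\Gamma$ and temperature $s$ is $\varepsilon(x,s)=\varepsilon_0(x)e_x(s)$. Here $x\mapsto e_x\in\mathcal E$ and $\varepsilon_0$ are measurable, and $0<\operatorname{ess\,inf}\varepsilon_0\le\varepsilon_0\le1$.
- $(\mathcal A_4)$ The ambient temperature $y_0\in L^\infty(\Gamma_0)$ satisfies $y_0\ge\theta$.
- $(\mathcal A_5)$ $z\in L^2(\Omega_g)^N$, $\beta>0$, and $u_a,u_b\in L^2(\Omega_s)$ with $0\le u_a<u_b$. The state bounds are continuous and at least $\theta$, with $y_a<y_b$ on $\overline\Omega_g$ and $y_a<y_{\max}$ on $\Gamma_r$.

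Data satisfying $(\mathcal A_1)$–$(\mathcal A_4)$ are called a *crucible*. The case $\mathcal E=\{1\}$ is the setting of [15]. We have added only the continuity in $(\mathcal A_2)$, which the regularity theorem of [8] requires.

### 1.2 Some known results

The view factor operator $K$ on $\Gamma_r$ has the symmetric kernel

$$\omega(x,x')=\Xi(x,x')\,\frac{|n_r(x)\cdot(x'-x)|\,|n_r(x')\cdot(x-x')|}{c_N|x-x'|^{N+1}},\qquad c_2=2,\quad c_3=\pi .$$

Here $\Xi=1$ if the open segment from $x$ to $x'$ lies in $\Omega_g$, and $\Xi=0$ otherwise. Radial projection onto the unit sphere around $x$ gives $K1=1$; see [18, 13].

Let $\varepsilon\le1$ be a measurable function with a positive lower bound, and let $f\in L^\infty(\Gamma_r)$. The radiosity $R$ is the solution of

$$R=\varepsilon f+(1-\varepsilon)KR. \tag{1.3}$$

We set $P_\varepsilon f:=KR$ and $G_\varepsilon f:=R-KR=\varepsilon(f-P_\varepsilon f)$. Then $P_\varepsilon1=1$. By the Neumann series, $\varepsilon P_\varepsilon=\sum_{i\ge0}\varepsilon K((1-\varepsilon)K)^i\varepsilon$ has a symmetric kernel $k_\varepsilon\ge0$. Thus $P_\varepsilon$ averages with respect to a probability kernel, and

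$$\int_{\Gamma_r}(G_\varepsilon f)\,v=\frac12\int_{\Gamma_r}\!\int_{\Gamma_r}k_\varepsilon(x,x')\,\big(f(x)-f(x')\big)\big(v(x)-v(x')\big). \tag{1.4}$$

This expression vanishes for constant $v$. It is nonnegative if $f$ and $v$ are nondecreasing functions of one and the same function.

The next lemma is [15, Lemma 2.1], which is based on [9, 8]. As usual, $1/q+1/q'=1$.

**Lemma 1.1** *There is $q\in(N,6)$ such that $\langle By,v\rangle=\int_\Omega\kappa\nabla y\cdot\nabla v+\int_{\Gamma_0}yv$ defines an isomorphism $B:W^{1,q}(\Omega)\to W^{1,q'}(\Omega)^*$.*

We fix such a $q$. Then $W^{1,q}(\Omega)$ embeds compactly in $C(\overline\Omega)$. Functions in $L^2(\Omega_s)$ or $L^4(\Gamma)$ define elements of $W^{1,q'}(\Omega)^*$. We also use Stampacchia's truncation estimate [17].

**Lemma 1.2** *Let $y\in H^1(\Omega)$ and $f\in L^2(\Omega)$ satisfy $\|(y-t)_+\|_{H^1}^2\le\int_\Omega f\,(y-t)_+$ for all $t\ge t_0$. Then $y\le t_0+c(\Omega)\|f\|_{L^2}$.*

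**Definition 1.1** *For $y\in C(\overline\Omega)$ let $\varepsilon_y(x)=\varepsilon(x,y(x))$. Put $H(y)=P_{\varepsilon_y}(\sigma|y|^3y)$ on $\Gamma_r$ and $H(y)=\sigma y_0^4$ on $\Gamma_0$, and let $Q(y)=\varepsilon_y(\sigma|y|^3y-H(y))$. Define $A:W^{1,q}(\Omega)\to W^{1,q'}(\Omega)^*$ by*

$$\langle A(y),v\rangle=\int_\Omega\kappa\nabla y\cdot\nabla v+\int_\Gamma Q(y)\,v .$$

*A* state *of $u\in L^2(\Omega_s)$ is a solution of $A(y)=u$. It is* regular *if $A'(y)$ is an isomorphism.*

The map $Q:C(\overline\Omega)\to L^\infty(\Gamma)$ is composed of $C^2$ superposition operators, products and an operator inversion. It is therefore of class $C^2$, and it is bounded on bounded sets. Hence $A$ is of class $C^2$ and $A'(y)-B$ is compact, so $y$ is regular as soon as $A'(y)$ is injective. For $\mathcal E=\{1\}$ and $u\ge0$, regularity is equivalent to [15, Assumption 3.1].

## 2 The gain of a set of emissivity laws

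We call $\theta\le s_0<\dots<s_n$ a *chain* and write

$$\gamma_j=\ell(s_j)(s_j-s_{j-1}),\qquad \Pi=\prod_{j=1}^n(1-\gamma_j)_+ .$$

Thus $g(\mathcal E)\le2$ means that $\Pi\ge1/2$ for every chain.

**Lemma 2.1** *We have $g(\mathcal E)\ge\exp\int_\theta^\infty\ell$, with equality if all laws are concave. In particular, $g(\{e\})=e(\infty)/e(\theta)$ for concave $e$.*

*Proof.* The inequality follows from $(1-\gamma)_+\le\exp(-\gamma)$ by passing to Riemann sums. Now let all laws be concave, and let $e$ attain the maximum that defines $\ell(s_j)$. Then $e(s_{j-1})\le e(s_j)(1-\gamma_j)$, so

$$1-\gamma_j\ge \frac{e(s_{j-1})}{e(s_j)}\ge\exp\Big(-\int_{s_{j-1}}^{s_j}\ell\Big).$$

Multiplying over $j$ gives the reverse inequality. $\square$

**Example 2.1** Let $0<\alpha\le1/2$.

(i) The concave law $e(s)=1-\frac23(\theta/s)^\alpha$ satisfies $se'(s)/e(s)\le2\alpha$, but its gain is $3$.

(ii) Let $e_j(s)=1-\alpha\,2^j\theta/(2^j\theta+s)$ for $j=1,\dots,n$. These laws are concave, with $1-\alpha\le e_j\le1$ and $0\le se_j'(s)\le\alpha/4$. Each has gain at most $2$. For the set of all of them, the chain $s_j=2^j\theta$ has $\gamma_j\ge\alpha/8$. Hence $g(\{e_1,\dots,e_n\})>2$ if $n\ge6/\alpha$.

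A bound on the gain yields a concave weight, which will serve as a test function.

**Lemma 2.2** *Let $g(\mathcal E)\le2$ and $M>\theta$. There is a concave nondecreasing Lipschitz function $\Psi:[\theta,M]\to[\frac12,1]$ whose right derivative satisfies $\Psi'\ge\ell\Psi$ on $[\theta,M)$.*

*Proof.* Take an equidistant grid $t_k=M-kh$ that ends at $\theta$, and define

$$\psi_0=1,\qquad d_k=\max_{i\le k}\ell(t_i)\psi_i,\qquad \psi_{k+1}=\psi_k-hd_k .$$

If the maximum $d_k$ is attained at $i$, then $d_i=\dots=d_k$, and so

$$\psi_{k+1}=\psi_i\,\big(1-\ell(t_i)(t_i-t_{k+1})\big).$$

The last factor is at least $1/2$ by hypothesis. By induction, $\psi_{k+1}$ is the product $\Pi$ of a chain with lowest point $t_{k+1}$. Hence $\frac12\le\psi_k\le1$ for all $k$.

The piecewise linear interpolant has slope $d_k$ on $(t_{k+1},t_k)$. These slopes are nondecreasing in $k$, and $0\le\ell(t_k)\psi_k\le d_k\le\max_{[\theta,M]}\ell$. So the interpolants are concave, nondecreasing and uniformly Lipschitz. As $h\to0$, a subsequence converges uniformly. Its limit $\Psi$ satisfies $\Psi(s')-\Psi(s)\ge\int_s^{s'}\ell\Psi$ for $s<s'$, which proves the claim. $\square$

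## 3 Existence and differentiability of the control-to-state operator

We begin with three lemmas that hold for any value of the gain.

**Lemma 3.1** *Every state of a control $u\ge0$ satisfies $\theta\le y\le\|y_0\|_{L^\infty}+c\|u\|_{L^2}$, with $c$ independent of $u$ and $y_0$.*

*Proof.* Test the equation with $v=\min(y-\theta,0)$. The right-hand side is nonpositive. The integral over $\Gamma_r$ is nonnegative by (1.4), and the integrand on $\Gamma_0$ is positive wherever $v\ne0$. So $v$ is constant and vanishes on $\Gamma_0$, that is, $y\ge\theta$.

For $v=(y-t)_+$ with $t\ge\|y_0\|_{L^\infty}$, we obtain in the same way

$$\int_\Omega\kappa|\nabla v|^2+4\sigma\theta^3\int_{\Gamma_0}\varepsilon_y v^2\le\int_{\Omega_s}uv .$$

Lemma 1.2 gives the upper bound. $\square$

Fix a state $y$ of a control $u\ge0$. We abbreviate $\varepsilon=\varepsilon_y$ and $H=H(y)$. We write $Pv=P_\varepsilon v$ on $\Gamma_r$ and $Pv=0$ on $\Gamma_0$. For $a\in L^\infty(\Gamma)$, let

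$$\langle L_aw,v\rangle:=\int_\Omega\kappa\nabla w\cdot\nabla v+\int_\Gamma\varepsilon\,a\,w\,(v-Pv).$$

**Lemma 3.2** *We have $A'(y)=L_a$, where*

$$a=4\sigma y^3-\lambda\,(H-\sigma y^4),\qquad \lambda(x)=\frac{e_x'(y(x))}{e_x(y(x))}\in[0,\ell(y(x))]. \tag{3.1}$$

*Proof.* Let a dot denote the derivative in the direction $w$, so that $\dot\varepsilon=\varepsilon\lambda w$. On $\Gamma_0$ we get $\dot Q=\varepsilon aw$ directly. On $\Gamma_r$, differentiating (1.3) with $f=\sigma y^4$ gives

$$\dot R=\varepsilon\dot f+\dot\varepsilon\,(f-KR)+(1-\varepsilon)K\dot R=\varepsilon aw+(1-\varepsilon)K\dot R .$$

Hence $\dot Q=\dot R-K\dot R=G_\varepsilon(aw)$. The claim follows from the symmetry of $G_\varepsilon$. $\square$

The coefficient $a$ is negative where a wall with $\lambda>0$ is irradiated strongly enough. The following inequality of Kato type allows for this.

**Lemma 3.3** *Let $a\in L^\infty(\Gamma)$ be arbitrary, and let $w\in W^{1,q}(\Omega)$ satisfy $L_aw=0$. For every bounded nonnegative $v\in H^1(\Omega)$,*

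$$\int_\Omega\kappa\nabla|w|\cdot\nabla v+\int_\Gamma\varepsilon\,|w|\,\big(a\,v-|a|\,Pv\big)\le0. \tag{3.2}$$

*Proof.* Test with $v\,\zeta(w)$, where $\zeta(t)=t/\sqrt{t^2+\delta^2}$. Drop the nonnegative term $\int\kappa v\,\zeta'(w)|\nabla w|^2$, use $|P(v\zeta(w))|\le Pv$, and let $\delta\to0$. $\square$

**Theorem 3.1** *If $g(\mathcal E)\le2$, then in every crucible all states of all controls $u\ge0$ are regular.*

*Proof.* Let $L_aw=0$ with $a$ from (3.1). We must show that $w=0$.

(i) *The function $w$ vanishes a.e. on $\{a<0\}$.* Choose $M$ larger than $\max y$ and $\|y_0\|_{L^\infty}$. Take $\Psi$ from Lemma 2.2 and put $\Phi=\Psi-\frac12$, so that $0\le\Phi\le\frac12$.

Suppose first that $\Phi$ is smooth. Test the state equation with $\Phi'(y)|w|$. Since $u\ge0$, $\Phi'\ge0$ and $\Phi''\le0$, this gives

$$\int_\Omega\kappa\nabla\Phi(y)\cdot\nabla|w|\ge\int_\Gamma\varepsilon\,(H-\sigma y^4)\,\Phi'(y)\,|w| .$$

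Together with (3.2) for $v=\Phi(y)$, we obtain

$$\int_\Gamma\varepsilon\,|w|\,D\le0,\qquad D:=\Phi'(y)(H-\sigma y^4)+a\,\Phi(y)-|a|\,P\Phi(y). \tag{3.3}$$

In general, apply this argument to $\Phi_k(s)=\int\Phi(s+\tau)\varrho_k(\tau)\,d\tau$, with mollifiers $\varrho_k$ supported in $(0,1/k)$. For large $k$, these functions are smooth, nonnegative, nondecreasing and concave on the range of $y$. They converge uniformly to $\Phi$, and $\Phi_k'$ converges pointwise and boundedly to the right derivative $\Phi'$. Hence (3.3) remains valid.

Fix $x\in\Gamma$, and let $s=y(x)$ and $t=(H(x)/\sigma)^{1/4}$. Both numbers lie in $[\theta,M)$. We have $(P\Phi(y))(x)\le\Phi(t)$. On $\Gamma_r$ this is Jensen's inequality for the concave function $r\mapsto\Phi(r^{1/4})$, and on $\Gamma_0$ it holds because $\Phi\ge0$.

If $a(x)\ge0$, then concavity and (3.1) yield

$$\begin{aligned}D&\ge\Phi'(s)\big[\sigma(t^4-s^4)-a\,(t-s)\big]\\&=\sigma\Phi'(s)\big[t^4-s^4-4s^3(t-s)+\lambda\,(t^4-s^4)(t-s)\big]\ge0 .\end{aligned}$$

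If $a(x)<0$, then $t>s$. Using $\Phi'(s)\ge\lambda\Psi(s)$ and $\Phi(s)+\Phi(t)\le\Psi(s)$, we find

$$D\ge\Psi(s)\big[\lambda\sigma(t^4-s^4)-|a|\big]=4\sigma s^3\,\Psi(s)>0 .$$

Now (3.3) proves (i).

(ii) *The function $w$ vanishes in $\Omega$.* By (i), $L_bw=0$ with $b=|a|$. This is the case of a nonnegative coefficient, which corresponds to the situation in [7]. We give a direct argument.

Lemma 3.3 states that $\langle L_b|w|,v\rangle\le0$ for bounded $v\ge0$ in $H^1(\Omega)$. On the other hand,

$$\langle L_b|w|,1\rangle=\int_{\Gamma_0}\varepsilon b|w|\ge0,$$

so this integral is zero. Inserting $\|v\|_{L^\infty}\pm v$, we conclude that $\langle L_b|w|,v\rangle=0$ for every bounded $v\in H^1(\Omega)$.

Testing the state equation with $1$ gives $\int_{\Gamma_0}\varepsilon(\sigma y^4-H)=\int_{\Omega_s} u\ge0$. Hence $\sigma y^4\ge H$ on a set $\Sigma\subset\Gamma_0$ of positive measure. There $b\ge4\sigma\theta^3$, and so $w=0$ a.e. on $\Sigma$.

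Finally, the choice $v=1/(|w|+\delta)$ yields

$$\int_\Omega\kappa\,\big|\nabla\log(1+|w|/\delta)\big|^2\le\int_\Gamma b .$$

The logarithm vanishes on $\Sigma$. By the Friedrichs inequality, it stays bounded in $L^2(\Omega)$ as $\delta\to0$. This forces $w=0$. $\square$

**Remark 3.1** The proof uses only chains in $[\theta,M]$. For regularity of the states that satisfy (1.1), it is therefore enough to check $\Pi\ge1/2$ on such an interval, with $M$ above $y_b$, $y_{\max}$ and $y_0$.

We obtain uniqueness by continuation. For $\tau\in[0,1]$, let $(\mathrm{SL}_\tau)$ be the state equation with source $\tau u$ and with $y_0^4$ replaced by $(1-\tau)\theta^4+\tau y_0^4$.

**Lemma 3.4** *Let $u\ge0$, and let the gain be arbitrary. If all solutions of $(\mathrm{SL}_\tau)$, $0\le\tau\le1$, are regular, then $u$ has exactly one state.*

*Proof.* Let $Z\subset[0,1]\times W^{1,q}(\Omega)$ be the solution set. By Lemma 3.1, the solutions are bounded in $C(\overline\Omega)$. By Lemma 1.1, they are then bounded in $W^{1,q}(\Omega)$, and hence relatively compact in $C(\overline\Omega)$. A second application of Lemma 1.1 shows that $Z$ is compact.

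By the implicit function theorem, $Z$ is near each of its points a graph over $\tau$. So the number of solutions is finite and locally constant in $\tau$. For $\tau=0$, the constant $\theta$ is a solution, and by Lemma 3.1 it is the only one. $\square$

**Theorem 3.2** *If $g(\mathcal E)\le2$, then in every crucible each $u\ge0$ has exactly one state $\mathcal G(u)$. Near each $\bar u\ge0$, the operator $\mathcal G$ is the restriction of a $C^2$ map from a ball in $L^2(\Omega_s)$ to $W^{1,q}(\Omega)$, whose derivative at $\bar u$ is $h\mapsto A'(\mathcal G(\bar u))^{-1}h$.*

*Proof.* The first claim follows from Theorem 3.1 and Lemma 3.4. The inverse function theorem gives a local $C^2$ inverse of $A$ near $\mathcal G(\bar u)$. By uniqueness, it agrees with $\mathcal G$ on nonnegative controls. $\square$

## 4 Thermal networks with several states

Throughout Sections 4 and 5 we assume $g(\mathcal E)>2$ and fix some $e_*\in\mathcal E$. We first construct a finite-dimensional counterexample.

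**Definition 4.1** *A* network *is a finite connected graph with nodes $0,\dots,d$ and oriented edges. Node $0$ is the* ground. *Each edge $i\to j$ has a coefficient $c_{ij}>0$. It is either conductive, or radiative with a law $e\in\mathcal E$. At node temperatures $\xi_i$ it carries the flux*

$$c_{ij}(\xi_i-\xi_j)\qquad\text{or}\qquad c_{ij}\,e(\xi_j)\,(\xi_i^4-\xi_j^4), \tag{4.1}$$

*respectively. For a fixed ground temperature $\xi_0$, we denote by $F_i(\xi_1,\dots,\xi_d)$ the outgoing minus the incoming flux at node $i$, and set $F=(F_1,\dots,F_d)$.*

Our network is a flip-flop, made of two halves that inhibit each other. In each half, a hot node irradiates a row of cold nodes. Extra heat entering the row warms it, raises its emissivity, and draws a further $1/\Pi-1$ times as much heat from the hot node. This deficit has to be passed to the other row almost completely, while almost none of the much larger background flux may go with it.

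A binary tree, acting like a Galton board, separates the two. At each branching the background flux splits in the ratio $1:1$. A perturbation splits in the ratio $1:4$, because of the fourth power in the radiation law.

**Lemma 4.1** *There are a network, a ground temperature $s_0>\theta$ and a point $\xi^*\in(s_0,\infty)^d$ such that $F(\xi^*)\ge0$ componentwise and $\det F'(\xi^*)<0$.*

*Proof.* There is a chain with $s_0>\theta$, all $\gamma_j<1$, and $\Pi<1/2$. To see this, take any chain with $\Pi<1/2$. If some $\gamma_j\ge1$, keep only that step and raise its lower end until $\frac12<\gamma_j<1$. Otherwise raise $s_0$ slightly. We fix this chain, and choose $e_j\in\mathcal E$ with $e_j'(s_j)/e_j(s_j)=\ell(s_j)$.

(i) *The network.* Let $m\ge1$. Call a word in $\{0,1\}^m$ *good* if at least $2m/3$ of its letters are $1$. Let $\pi_m$ and $\rho_m$ be the probabilities of a good word when the letters are independent and equal to $1$ with probability $1/2$ and $4/5$, respectively. Then $0<\pi_m<1$, and the law of large numbers gives

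$$\eta:=\pi_m^{1/(n+1)}\to0,\qquad\rho_m\to1\qquad\text{as }m\to\infty. \tag{4.2}$$

Each half consists of *tree nodes*, which are the words $v$ of length $|v|\le m$, and of *row nodes* $1,\dots,n$. The empty word $\emptyset$ is the root. Both halves share the ground. At the point $\xi^*$, row node $j$ has temperature $s_j$ and tree node $v$ has temperature $T_{|v|}$, where $T_0>\dots>T_m>s_n$.

The edges of each half are listed below. Each runs from a hotter to a colder node, so the prescribed flux $\varphi$ at $\xi^*$ determines a positive coefficient.

| edge | type | flux $\varphi$ at $\xi^*$ |
|---|---|---|
| $v\to v0$, for $\lvert v\rvert<m$ | conductive | $2^{-\lvert v\rvert-1}$ |
| $v\to v1$, for $\lvert v\rvert<m$ | radiative, law $e_*$ | $2^{-\lvert v\rvert-1}$ |
| good leaf $\to$ row node $n$ of the other half | conductive | $2^{-m}$ |
| any other leaf $\to$ ground | conductive | $2^{-m}$ |
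| root $\to$ row node $j$ | radiative, law $e_j$ | $\eta^j-\eta^{j+1}$ |
| row node $j\to j-1$ (the ground if $j=1$) | conductive | $\eta^j$ |

The good leaves deliver the total flux $\pi_m=\eta^{n+1}$. Hence $F(\xi^*)$ is positive at the two roots and zero at all other nodes.

(ii) *Separating the temperatures.* Under a temperature variation $w$, with $w_0=0$, the two fluxes in (4.1) vary by

$$\varphi\,\frac{w_i-w_j}{\xi_i-\xi_j}\qquad\text{and}\qquad\varphi\,\Big(4\,\frac{\xi_i^3w_i-\xi_j^3w_j}{\xi_i^4-\xi_j^4}+\frac{e'(\xi_j)}{e(\xi_j)}\,w_j\Big).$$

Substitute $w_v=T_{|v|}x_v$ at tree nodes and $w_j=(s_j-s_{j-1})\eta^{-j}r_j$ at row nodes. This scales the columns of $F'(\xi^*)$ by positive numbers and preserves the sign of the determinant.

Since $e_*$ is bounded and nondecreasing, $\liminf_{T\to\infty}Te_*'(T)=0$. For fixed $m$ we can therefore let $T_m\to\infty$, $T_{k+1}/T_k\to0$ and $T_ke_*'(T_k)\to0$ for all $k$ simultaneously. The scaled Jacobian then converges to a matrix $\mathcal M_m$, which corresponds to the following flux variations:

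- $\varphi x_v$ on each conductive edge leaving a tree node $v$;
- $4\varphi x_v$ on the edge $v\to v1$;
- $(1-\eta)\gamma_jr_j+4(\eta^j-\eta^{j+1})x_\emptyset$ on the edge from the root to row node $j$;
- $r_j-\eta\,\frac{s_{j-1}-s_{j-2}}{s_j-s_{j-1}}\,r_{j-1}$ on the edge $j\to j-1$, where the second term is absent for $j=1$.

It suffices to show that $\det\mathcal M_m<0$ for some $m$.

(iii) *Eliminating the trees.* The block of $\mathcal M_m$ that belongs to the tree nodes other than the roots is triangular with positive diagonal. So $\det\mathcal M_m$ has the sign of the determinant of the Schur complement. This complement is obtained by imposing flux balance at those nodes.

The variation entering a tree from its root is $X=\frac52x_\emptyset$. It is split in the ratio $1:4$ at every branching, and each leaf passes on what it receives. Thus row node $n$ of the other half receives $\rho_mX$.

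We use the variables $(X,r_1,\dots,r_n)$ in one half and $(\tilde X,\tilde r_1,\dots,\tilde r_n)$ in the other. The Schur complement has the fixed size $2n+2$. By (4.2), it converges as $m\to\infty$ to the matrix with rows

$$X+\sum_{j=1}^n\gamma_jr_j,\qquad (1-\gamma_j)r_j-r_{j+1}\quad(1\le j\le n),\qquad\text{where } r_{n+1}:=\tilde X,$$

together with the same rows with the halves interchanged.

(iv) *Eliminating the row nodes.* Their block is triangular with determinant $\Pi^2$. Flux balance at these nodes gives $r_1=\tilde X/\Pi$, and hence

$$\sum_{j=1}^n\gamma_jr_j=r_1-r_{n+1}=(1/\Pi-1)\,\tilde X .$$

The determinant of the limit matrix is therefore

$$\Pi^2\det\begin{pmatrix}1&1/\Pi-1\\1/\Pi-1&1\end{pmatrix}=2\Pi-1<0 .$$

We first choose $m$ large and then the temperatures $T_k$ as in (ii). $\square$

Two modifications are needed before the network can be built as a crucible. For a small $\nu\ge0$, we replace the radiative flux in (4.1) by

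$$c_{ij}\,\frac{\xi_i^4-\xi_j^4}{1/e(\xi_j)+\nu/e(\xi_i)}. \tag{4.3}$$

We also treat $\xi_0$ as an unknown, and let the ground lose the additional flux

$$c_0\,e_*(\xi_0)(\xi_0^4-\theta^4) \tag{4.4}$$

to the environment. Let $\hat F:(\theta,\infty)^{d+1}\to\mathbb R^{d+1}$ be the resulting vector of net outflows.

**Theorem 4.1** *For every $k\in\mathbb N$ there are a network, numbers $\nu,c_0>0$ and a vector $U\in[0,\infty)^{d+1}$ such that $\hat F(\xi)=U$ has at least $k$ solutions with invertible Jacobian.*

*Proof.* Take the network of Lemma 4.1. Extend $F$ to a $C^1$ map on $\mathbb R^d$ by replacing $s^4$, for $s<\theta$, with its tangent at $\theta$. Each flux is then $\xi_i-\xi_j$ times a factor with a positive lower bound. Since the graph is connected,

$$\sum_{i=1}^dF_i(\xi)(\xi_i-s_0)\ge c\sum_{i\to j}(\xi_i-\xi_j)^2\ge c\sum_{i=1}^d(\xi_i-s_0)^2 .$$

So for every $U$, the Brouwer degree of $F-U$ on large balls is $1$.

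A neighborhood of $\xi^*$ on which $\det F'<0$ is mapped onto a neighborhood of $F(\xi^*)\ge0$. By Sard's theorem, this image contains a regular value $(U_1,\dots,U_d)$ with positive entries. One of its preimages has negative determinant, so at least two have positive determinant.

Every preimage lies in $[s_0,\infty)^d$. Otherwise a coldest node $i$ would differ from the ground and satisfy $F_i\le0$. Taking $k$ copies of the network with a common ground, we obtain at least $3^k$ solutions with invertible Jacobian.

Put $U_0=0$, and choose $c_0$ so that (4.4) equals $\sum_iU_i$ at $\xi_0=s_0$. The sum of all components of $\hat F$ is (4.4), which depends only on $\xi_0$ and has positive derivative. Hence, for $\nu=0$, each solution above gives a solution $(s_0,\xi)$ of $\hat F=U$ with invertible Jacobian. By the implicit function theorem, these solutions persist for small $\nu>0$. $\square$

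## 5 Crucibles with several states

We now realize the network of Theorem 4.1 in $\mathbb R^3$. The relation between high-contrast media and networks is classical; see, e.g., [3]. The radiative edges will be spherical chambers, on which the view factor is constant.

For each radiative edge $i\to j$, take an open ball with two disjoint closed caps on its boundary. The caps have areas $c_{ij}/(\nu\sigma)$ and $c_{ij}/\sigma$, and are assigned to $i$ and $j$, respectively. For each conductive edge, take an open circular cylinder whose cross-sectional area divided by its length is $c_{ij}$. Its end faces are assigned to $i$ and $j$. Place these bodies, with disjoint closures, compactly inside a large ball $\Omega$. On $\Gamma_0$, mark a closed cap of area $c_0/\sigma$ and assign it to the ground.

Next, thicken each cap to a thin shell, lying outside its chamber and inside $\Omega$. Attach to each end face a short prolongation of its cylinder. Join all pieces assigned to the same node by thin tubes, which in three dimensions can be kept apart. This yields connected Lipschitz domains $D_0,\dots,D_d\subset\Omega$ with disjoint closures. The set $\overline D_i$ meets the closed balls, the closed cylinders and $\Gamma_0$ exactly in the caps and faces assigned to $i$. The part of $\Omega$ outside all these closed bodies is connected.

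Fix $\chi_i\in C_c^\infty(D_i)$ with $\chi_i\ge0$ and $\int\chi_i=1$. Fix also Lipschitz functions $\phi_i$ on $\overline\Omega$ that equal $1$ on $D_i$, vanish on the other $D_j$, and are affine functions of the axial coordinate on each cylinder.

The crucible depends on a small parameter $\delta>0$:

- **Conductivity.** Let $\kappa^0$ be $1/\delta$ on the $D_i$, $1$ on the cylinders, and $0$ elsewhere. Using cutoff functions, choose a positive $\kappa\in C^\infty(\overline\Omega)$ with $\kappa\ge\kappa^0$, $\kappa=1/\delta$ on the $D_i$, $\kappa_{\min}\le1$ and $\int_\Omega(\kappa-\kappa^0)\le\delta$.
- **Cavity.** Join the balls in a row by thin channels that avoid the $\overline D_i$ and the cylinders, and round off the junctions. This gives a smooth domain $\Omega_g$ that contains the balls and is diffeomorphic to a ball. We make the channels so thin that $\Gamma_r$ and the union of the spheres differ by a set of area at most $\delta$.
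- **Walls.** Let $\varepsilon_0=1$ and $y_0=\theta$. Each sphere carries the law of its edge. The channels and $\Gamma_0$ carry $e_*$.

Let $\bar\xi$ be one of the solutions from Theorem 4.1, and put $\Lambda=\hat F'(\bar\xi)^{-1}$. Choose a closed ball $\mathcal B\subset(\theta,\infty)^{d+1}$ with center $\bar\xi$ and radius $r\le1$ so small that

$$|\xi-\Lambda(\hat F(\xi)-U)-\bar\xi|\le r/2\qquad\text{for all }\xi\in\mathcal B. \tag{5.1}$$

Set $M=\max_i\bar\xi_i+3$ and $[y]=\min(\max(y,\theta),M)$. Let $\xi\in\mathcal B$, and let $u^\sharp$ be a measurable function on $\Omega_s$ with $0\le u^\sharp\le\delta\kappa_{\min}$. We consider the following auxiliary problem for $(y,V)\in W^{1,q}(\Omega)\times\mathbb R^{d+1}$:

$$\begin{aligned}\int_\Omega\kappa\nabla y\cdot\nabla v+\int_\Gamma Q([y])\,v&=\int_{\Omega_s}\Big(u^\sharp+\sum_iV_i\chi_i\Big)v&&\forall v\in H^1(\Omega),\\ \int_\Omega\chi_i\,y&=\xi_i&&(0\le i\le d).\end{aligned} \tag{5.2}$$

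**Lemma 5.1** *As $\delta\to0$, the solutions of (5.2) satisfy $V-\hat F(\xi)\to0$ and $\max_{\operatorname{supp}\chi_i}|y-\xi_i|\to0$. The convergence is uniform in $\xi$, in $u^\sharp$ and in the choice of the solution.*

*Proof.* It suffices to consider an arbitrary sequence of solutions with $\delta\to0$. All constants below are independent of $\delta$. Let $Q$, $H$ and $R$ be the flux, the incident radiation and the radiosity that belong to $[y]$. They are bounded in modulus by $\sigma M^4$.

(i) *Energy bound.* Let $\hat y=\sum_i\xi_i\phi_i$. Then $\int\kappa|\nabla\hat y|^2\le c$ and $\int\chi_i(y-\hat y)=0$. Testing with $y-\hat y$ gives

$$\int_\Omega\kappa|\nabla y|^2+\int_\Gamma Q\,(y-\theta)=\int_\Omega\kappa\nabla y\cdot\nabla\hat y+\int_\Gamma Q\,(\hat y-\theta)+\int_{\Omega_s}u^\sharp(y-\hat y).$$

The second term on the left is nonnegative, by (1.4) and $y_0=\theta$. By Poincaré's inequality and the bound on $u^\sharp$, the last term is at most $c\|\sqrt\kappa\,\nabla(y-\hat y)\|_{L^2}$. Hence $\int\kappa|\nabla y|^2\le c$. For every Lipschitz function $v$, it follows that

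$$\|y-\xi_i\|_{H^1(D_i)}\le c\sqrt\delta,\qquad\Big|\int_\Omega(\kappa-\kappa^0)\nabla y\cdot\nabla v\Big|\le c\sqrt\delta\,\|\nabla v\|_{L^\infty}. \tag{5.3}$$

In particular, $y-\xi_i\to0$ in $L^2$ on the caps and faces assigned to $i$.

(ii) *Walls outside the caps.* Let $S$ be one of the spheres or $\Gamma_0$, and let $S'$ be $S$ without its caps. Extend $Q$ by zero to $S\setminus\Gamma$. Test (5.2) with a fixed smooth $v$ supported close to a compact subset of $S'$. Then $\kappa^0=0$ on the support of $v$, and (5.3) gives $\int_{S'}Qv\to0$. Since $Q$ is bounded, $Q\to0$ weakly-$*$ in $L^\infty(S')$.

(iii) *Radiative edges.* Let $S$ be the sphere of the edge $i\to j$, with law $e$ and caps $S_i,S_j$. Any two points of $S\cap\Gamma_r$ see each other, and for them $\omega=1/|S|$. We have $H=KR$, $K1=1$ and $|S\setminus\Gamma_r|\le\delta$. Therefore

$$H=h+O(\delta)\quad\text{uniformly on }S\cap\Gamma_r,\qquad h:=\frac1{|S|}\int_{S\cap\Gamma_r}R .$$

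Since $Q=R-H$, this implies $\int_SQ=O(\delta)$. By (ii), $\int_{S_i}Q+\int_{S_j}Q\to0$. By (i),

$$\int_{S_i}Q=|S_i|\,e(\xi_i)\,(\sigma\xi_i^4-h)+o(1),$$

and likewise for $j$. Eliminating $h$, we find that both $\int_{S_i}Q$ and $-\int_{S_j}Q$ equal

$$\sigma(\xi_i^4-\xi_j^4)\Big(\frac1{|S_i|\,e(\xi_i)}+\frac1{|S_j|\,e(\xi_j)}\Big)^{-1}+o(1).$$

The main term is (4.3). By (i), the integral of $Q$ over the cap on $\Gamma_0$ is (4.4) up to $o(1)$.

(iv) *Balance at the nodes.* On a cylinder of length $L$ between the nodes $i$ and $j$, integration along the axis gives

$$\int\nabla y\cdot\nabla\phi_i=\frac1L\Big(\int_{\text{face }i}y-\int_{\text{face }j}y\Big)=c_{ij}(\xi_i-\xi_j)+o(1).$$

Testing (5.2) with $\phi_i$ and using (5.3), (ii) and (iii), we get $V_i=\hat F_i(\xi)+o(1)$.

Finally, $-\Delta y=\delta(u^\sharp+V_i\chi_i)$ in $D_i$. The interior estimate for Poisson's equation and (5.3) give the second assertion. $\square$

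**Theorem 5.1** *Let $g(\mathcal E)>2$ and $k\ge2$. There is a crucible in $\mathbb R^3$ with the following properties.*

1. *$\Omega$ is a ball, $\Omega_g$ is smooth and diffeomorphic to a ball, $\kappa\in C^\infty(\overline\Omega)$, $\varepsilon_0=1$ and $y_0=\theta$.*
2. *Some strictly positive $\bar u\in C(\overline\Omega_s)$ has at least $k$ states, and all its states are regular.*
3. *For some $\tau\in[0,1]$, the control $\tau\bar u$ has a state that is not regular.*

*Proof.* We use the crucible constructed above, with a small fixed $\delta$.

(i) *A fixed point.* Given $(\xi,\tilde y)\in\mathcal B\times C(\overline\Omega)$, consider (5.2) with $Q([\tilde y])$ in place of $Q([y])$. This is the optimality system for minimizing $\frac12\int\kappa|\nabla y|^2+\int_\Gamma Q([\tilde y])y-\int u^\sharp y$ under the constraints $\int\chi_iy=\xi_i$. It has a unique solution $(y,V)\in H^1(\Omega)\times\mathbb R^{d+1}$.

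By Lemma 1.1, this solution lies in $W^{1,q}(\Omega)\times\mathbb R^{d+1}$. In that space it depends continuously on $(\xi,\tilde y)$ and ranges in a bounded set. Schauder's theorem thus gives a fixed point of

$$(\xi,\tilde y)\mapsto\big(\operatorname{proj}_{\mathcal B}(\xi-\Lambda(V-U)),\ y\big).$$

At the fixed point, (5.2) holds. For small $\delta$, Lemma 5.1 gives $|\Lambda(V-\hat F(\xi))|\le r/2$. By (5.1), the argument of the projection then lies in $\mathcal B$. Hence $V=U$.

(ii) *Removing the truncation.* For small $\delta$, Lemma 5.1 also gives $\theta<y<M-1$ on the supports of the $\chi_i$. Testing with $\min(y-\theta,0)$ and using (1.4) shows that this function is constant, hence zero.

For $t\ge M-1$, the function $v=(y-t)_+$ vanishes on the supports of the $\chi_i$. Testing with $v$ gives

$$\kappa_{\min}\int_\Omega|\nabla v|^2\le\int_{\Omega_s}u^\sharp v\le\delta\kappa_{\min}\int_\Omega v .$$

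Poincaré's inequality and Lemma 1.2 yield $y\le M-1+c\delta$, with $c$ independent of $\delta$. So $[y]=y$ for small $\delta$, and $y$ is a state of $u^\sharp+\sum_iU_i\chi_i$.

We apply this to $k$ solutions $\bar\xi$, with disjoint balls $\mathcal B$ and a common $\delta$. The resulting states have different vectors $(\int\chi_iy)_i$. Thus every control in

$$\mathcal O=\Big\{u^\sharp+\sum_iU_i\chi_i\ :\ u^\sharp\in C(\overline\Omega_s),\ 0<u^\sharp<\delta\kappa_{\min}\Big\}$$

has at least $k$ states. This set is nonempty and open in $C(\overline\Omega_s)$.

(iii) *Regularity.* Consider the map $(y,u)\mapsto A(y)-u$ on $W^{1,q}(\Omega)\times C(\overline\Omega_s)$. Its derivative has closed range, because $A'(y)$ is Fredholm. Let $p\in W^{1,q'}(\Omega)$ annihilate this range. Then $p=0$ in $\Omega_s$, and hence on $\Gamma$. Therefore $\langle Bw,p\rangle=\langle A'(y)w,p\rangle=0$ for all $w$, so $p=0$.

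The derivative is thus surjective. Consequently the zero set is a separable $C^2$ manifold, and its projection onto $u$ is a Fredholm map of index zero. The regular values of this projection are exactly the controls all of whose states are regular. By the Sard–Smale theorem [16], the regular values of such a map are dense. We choose one of them, $\bar u$, in $\mathcal O$. This proves the second property.

Since $y_0=\theta$, the third property follows from Lemma 3.4. $\square$

## 6 Optimality conditions for (P)

The gain is again arbitrary. Since states may not be unique, we regard (P) as a problem for *feasible pairs* $(u,y)$, which satisfy $A(y)=u$ and (1.1). The following notions are those of [15, Sections 5 and 6].

**Definition 6.1** *Let $(\bar u,\bar y)$ be feasible, with $\bar y$ regular, and write $y_h=A'(\bar y)^{-1}h$.*

*(i) The* linearized Slater condition *holds if $\bar y+y_{u_0-\bar u}$ satisfies the state constraints strictly for some $u_0$ with $u_a\le u_0\le u_b$.*

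*(ii) The pair is a* KKT point *if there are $p\in W^{1,q'}(\Omega)$ and nonnegative measures $\mu_a,\mu_b,\mu_s$, supported where the bounds $y_a,y_b,y_{\max}$ are active, such that with $\mu=\mu_s+\mu_b-\mu_a$,*

$$\langle A'(\bar y)v,p\rangle=\int_{\Omega_g}(\nabla\bar y-z)\cdot\nabla v+\int v\,d\mu\qquad\forall v\in W^{1,q}(\Omega), \tag{6.1}$$

$$\int_{\Omega_s}(p+\beta\bar u)(u-\bar u)\ge0\qquad\text{whenever }u_a\le u\le u_b. \tag{6.2}$$

*(iii) A direction $h\in L^2(\Omega_s)$ is* critical *if the following conditions hold:*

- *$h\ge0$ where $\bar u=u_a$, and $h\le0$ where $\bar u=u_b$;*
- *$y_h\ge0$ where the lower state bound is active, and $y_h\le0$ where an upper one is active;*
- *$(p+\beta\bar u)h=0$ a.e., and $\int y_h\,d\mu_a=\int y_h\,d\mu_b=\int y_h\,d\mu_s=0$.*

*The KKT point satisfies* (SSC) *if, for all critical $h\ne0$,*

$$\mathcal S(h):=\|\nabla y_h\|^2_{L^2(\Omega_g)}+\beta\|h\|^2_{L^2(\Omega_s)}-\int_\Gamma Q''(\bar y)[y_h,y_h]\,p>0 .$$

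Below the threshold, Theorems 5.2 and 6.1 of [15] hold without an eigenvalue assumption.

**Theorem 6.1** *Let $g(\mathcal E)\le2$. Every local solution of* (P) *that satisfies the linearized Slater condition is a KKT point. At every KKT point with* (SSC) *there are $\alpha,\rho>0$ such that*

$$J(u,y)\ge J(\bar u,\bar y)+\alpha\|u-\bar u\|^2_{L^2}\quad\text{for all feasible }(u,y)\text{ with }\|u-\bar u\|_{L^2}<\rho. \tag{6.3}$$

*Proof.* By Theorem 3.2, (P) is the minimization of $f(u)=J(u,\mathcal G(u))$, and $\mathcal G$ extends to a $C^2$ map near $\bar u$. The multiplier rule under the linearized Slater condition ([4]; see [15, Theorem 5.1]) provides the measures. Equation (6.1) then defines $p$, by Theorem 3.1.

The second claim follows by the argument of Casas, de los Reyes and Tröltzsch [5], as in [15]. The function $\mathcal L(u)=f(u)+\int(\mathcal G(u)-\bar y)\,d\mu$ satisfies $\mathcal L\le f$ on feasible controls. Moreover, $\mathcal L'(\bar u)h=\int(p+\beta\bar u)h$ and $\mathcal L''(\bar u)h^2=\mathcal S(h)$.

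Suppose that (6.3) fails. Then there are feasible $u_k=\bar u+t_kh_k$ with $\|h_k\|_{L^2}=1$, $t_k\downarrow0$ and $f(u_k)<f(\bar u)+t_k^2/k$. We may assume that $h_k\rightharpoonup h$. Both $y_{h_k}$ and $(\mathcal G(u_k)-\bar y)/t_k$ converge uniformly to $y_h$. Hence $h$ and $y_h$ satisfy the sign conditions of Definition 6.1(iii), and $f'(\bar u)h\le0$. In the identity

$$\int_{\Omega_s}(p+\beta\bar u)h=f'(\bar u)h+\int y_h\,d\mu_s+\int y_h\,d\mu_b-\int y_h\,d\mu_a,$$

the integrand on the left is nonnegative and all four terms on the right are nonpositive. So $h$ is critical.

Taylor expansion of $\mathcal L$ and (6.2) give $\limsup\mathcal S(h_k)\le0$. Since $\mathcal S$ is weakly lower semicontinuous, (SSC) forces $h=0$. But then $y_{h_k}\to0$ uniformly, and $\liminf\mathcal S(h_k)\ge\beta$. This is a contradiction. $\square$

Above the threshold, (6.3) can fail even at a regular state with a coercive second derivative.

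**Theorem 6.2** *Let $g(\mathcal E)>2$. In the crucible of Theorem 5.1 there are data satisfying $(\mathcal A_5)$ and a KKT point $(\bar u,\bar y)$ with the following properties. The state $\bar y$ is regular, $\mathcal S(h)\ge\|h\|_{L^2}^2$ for all $h\in L^2(\Omega_s)$, and some feasible pair $(\bar u,\tilde y)$ has strictly smaller cost.*

*Proof.* Let $\bar y\ne\tilde y$ be two states of the control $\bar u$ from Theorem 5.1. We claim that their gradients differ in $\Omega_g$. Otherwise $\bar y-\tilde y$ is constant on $\Gamma_r$, since $\Omega_g$ is connected. Testing the difference of the state equations with $\bar y-\tilde y$ then gives

$$\int_\Omega\kappa|\nabla(\bar y-\tilde y)|^2+\int_{\Gamma_0}\big(Q(\bar y)-Q(\tilde y)\big)(\bar y-\tilde y)=0 .$$

As $e_*(s)(s^4-\theta^4)$ is strictly increasing for $s\ge\theta$, this implies $\bar y=\tilde y$, a contradiction.

Choose $z=\nabla\tilde y|_{\Omega_g}$, $u_a=\bar u$, $u_b=\bar u+1$ and $y_a=\theta$. Let $y_b=y_{\max}$ be a constant above both states. Both pairs are feasible, and $J(\bar u,\tilde y)<J(\bar u,\bar y)$ for every $\beta$.

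Let $p$ solve (6.1) with $\mu=0$; it does not depend on $\beta$. By Lemma 3.2, $A'(\bar y)^*$ restricts to an operator from $W^{1,q}(\Omega)$ to $W^{1,q'}(\Omega)^*$ that is a compact perturbation of $B$. This restriction is injective, hence surjective. The right-hand side of (6.1) belongs to $W^{1,q'}(\Omega)^*$, so $p\in W^{1,q}(\Omega)$. In particular, $p$ is bounded.

Since $\min\bar u>0$, we have $p+\beta\bar u>0$ for large $\beta$, which gives (6.2). Finally, $\mathcal S(h)\ge(\beta-c)\|h\|_{L^2}^2$ with $c$ independent of $\beta$. It remains to take $\beta$ large. $\square$

Theorems 3.1, 3.2, 5.1, 6.1 and 6.2 together give the main result.

**Theorem 6.3** *For a finite nonempty set $\mathcal E$ of nondecreasing $C^2$ laws $e:[\theta,\infty)\to(0,1]$, the following statements are equivalent.*

- *(a) $g(\mathcal E)\le2$.*
- *(b) In every crucible, every control $u\ge0$ has exactly one state.*
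- *(c) In every crucible, every state of a control $u\ge0$ is regular.*
- *(d) For all data satisfying Assumption 1.1, every KKT point with regular state and* (SSC) *satisfies (6.3).*

*For a single concave law $e$, they are equivalent to $e(\infty)\le2\,e(\theta)$.*

**Remark 6.1** Condition (a) is sufficient for $N=2$ and $N=3$. Its necessity has been proved by three-dimensional examples, and we do not claim it for planar crucibles alone. What fails in Theorem 6.2 is optimality in a neighborhood of the control. Optimality in a joint neighborhood of control and state is a weaker notion, which is the one used for equations without a control-to-state operator; see [2, 19].
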